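# A Short Proof of Stability and Asymptotic Normality for the Functional Coefficients Network Autoregressive Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper gives a short, self-contained proof that the Functional Coefficients Network Autoregressive (FCNAR) process of Yin, Safikhani and Michailidis is geometrically ergodic. A small multiple of the indicator of a cube is subtracted from the transition density. The remainder may be negative, but it is a contraction in a weighted norm, and the stationary law is a geometric series. No irreducibility, small set or coupling argument is needed, and lagged and exogenous threshold variables are treated together. The asymptotic normality of the least squares and ridge estimators is also proved directly. For a growing network it requires a further condition, as an example shows.

**Key words and phrases:** functional coefficients; geometric ergodicity; network autoregression; polynomial spline; signed kernel.

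## 1. Introduction

Autoregressions whose coefficients vary with an observed variable are a standard compromise between linear and fully nonparametric time series models. Chen and Tsay (1993) introduced the univariate version and proved its ergodicity by dominating the coefficients with constants, and Huang and Shen (2004) estimated it by splines. For series observed on a network, Zhu et al. (2017) let each node respond linearly to its own past and to that of its neighbors.

Yin, Safikhani and Michailidis (2024), henceforth YSM, combined the two ideas. On a network of $N$ nodes, their FCNAR$(q_1,q_2)$ model is

$$X_{it}=\sum_{j=1}^{q_1}a_{ij}(U_{it})X_{i,t-j}+\sum_{j=1}^{q_2}b_{ij}(U_{it})\,w_i^\top\mathbb X_{t-j}+\epsilon_{it}.\tag{1.1}$$

Here $\mathbb X_t=(X_{1t},\dots,X_{Nt})^\top$, and $w_i^\top$ is the $i$th row of a nonnegative matrix $W$ with unit row sums. The threshold variable $U_{it}$ is either *lagged*, $U_{it}=X_{i,t-d}$, or *exogenous*, meaning that the process $\mathbb U_t=(U_{1t},\dots,U_{Nt})^\top$ is independent of the errors. YSM state a stability theorem and build the limit theory of their estimators on it. Their proofs are in a supplement that was not available to us, so we compare our argument with the general literature.

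Stability of a nonlinear autoregression is usually proved by checking irreducibility and aperiodicity, finding small sets, verifying a drift condition and invoking a Harris-type theorem; see Bhattacharya and Lee (1995), An and Huang (1996) and Meyn and Tweedie (2009). The shortest proofs of the last step that we know are those of Hairer and Mattingly (2011) and Cañizo and Mischler (2021). They contract differences of probability measures, once a minorization or local coupling condition has been verified. In (1.1) that verification is a separate task, because the coefficients may be discontinuous and the error density need not be bounded below on any open set. Attali (2026) handles discontinuous regression functions through petite sets. Exogenous thresholds call in addition for the theory of chains in random environments (Lovas and Truquet, 2025).

We replace this sequence of steps by one inequality, (S.4) below. Several of its ingredients are known:

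- Subtracting a common measure from a kernel is Doeblin's device, and series for the invariant law built from a *nonnegative* remainder are classical (Nummelin, 1984).
- Subtracting a rank-one matrix regardless of sign is known for finite chains as deflation (see De Pasquale et al., 2022).
- The tuned weight function comes from Hairer and Mattingly (2011), and a linear bound replaces a case distinction in Cañizo and Mischler (2021) much as it does in (S.3).

Our contribution is to let the remainder be negative, both at distant starting points and where the density is small. The minorization then never has to hold, and no two starting points have to be compared.

Section 2 states the stability theorem under the assumptions of YSM. Section 3 covers their Theorems 2–5 on estimation, with two corrections that we show to be needed. Section 4 concludes, and all proofs follow in the Supplementary Material.

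**Notation.** For vectors and matrices, $|\cdot|$ and $\le$ act entrywise. We write $\|\cdot\|_2$ for the Euclidean norm, $\|A\|_\infty$ for the largest absolute row sum, $\rho(A)$ for the spectral radius, $\oplus$ for the direct sum and $\mathrm{Leb}$ for Lebesgue measure. Kernels act on measures from the right. A Markov chain is *geometrically ergodic* if, for some $r<1$ and every starting point, its law at time $t$ is within $O(r^t)$ of an invariant law in total variation.

## 2. Stability of the FCNAR Process

Take $q\ge\max(q_1,q_2)$, with $q\ge d$ in the lagged case, and set the missing coefficients to zero. Stack $\mathbb X_t,\dots,\mathbb X_{t-q+1}$ into $\mathbf X_t\in\mathbb R^{Nq}$, and put $\mathcal E_t=(\epsilon_t^\top,0,\dots,0)^\top$. Then

$$\mathbf X_t=\mathbf G(\mathbb U_t)\mathbf X_{t-1}+\mathcal E_t,\tag{2.1}$$

where $\mathbf G(u)$ is the block companion matrix whose first block row has the blocks $\mathrm{diag}(a_{ij}(u_i))_i+\mathrm{diag}(b_{ij}(u_i))_i\,W$, $j=1,\dots,q$.

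To cover both kinds of threshold, let $\xi=(\xi_t)_{t\in\mathbb Z}$ equal $(\mathbb U_t)$ in the exogenous case and be constant in the lagged case. In either case $\mathbb U_t$ is a function of $(\xi_t,\mathbf X_{t-1})$. The errors that follow the initial time are independent of $\xi$ and the initial state jointly.

Given the path $\xi$, the process $\mathbf X_t$ is Markov, and $Q^\xi_{s,t}$ denotes its transition kernel from time $s$ to time $t$. With $\xi^{(t)}=(\xi_{t+k})_{k\in\mathbb Z}$, the pair $Y_t=(\xi^{(t)},\mathbf X_t)$ is a homogeneous Markov chain. A solution of (2.1) is called *stationary* if $(Y_t)$ is.

**Assumption 1.** The coefficient functions are Borel, with $|a_{ij}|\le\tilde a_{ij}$ and $|b_{ij}|\le\tilde b_{ij}$ for finite constants $\tilde a_{ij},\tilde b_{ij}$.

**Assumption 2.** The vectors $\epsilon_t$ are iid with mean zero and have a density $f$ that is positive on $\mathbb R^N$.

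Let $\tilde{\mathbf G}$ be the companion matrix formed from these constants, so that $|\mathbf G(u)|\le\tilde{\mathbf G}$. Enlarging $q$ only adds zero eigenvalues to it.

**Theorem 1 (Stability).** *Let Assumptions 1–2 hold and let $\rho(\tilde{\mathbf G})<1$. There are constants $C<\infty$ and $r<1$, depending only on $\tilde{\mathbf G}$ and $f$, and probability measures $\pi_t^\xi$ such that, for every path $\xi$, every $x$ and all $s\le t$,*

$$\int(1+\|y\|_2)\,\big|Q^\xi_{s,t}(x,\cdot)-\pi_t^\xi\big|(dy)\le C(1+\|x\|_2)\,r^{t-s}.\tag{2.2}$$

*In particular:*

*(a) With lagged thresholds, $\mathbf X_t$ is geometrically ergodic and has a unique invariant law.*

*(b) If $\xi$ is stationary, there is a stationary solution, unique in law. From $\mathbf X_0=x$, the law of $Y_t$ converges to the stationary one geometrically in total variation.*

*(c) If $\xi_t$ is a geometrically ergodic Markov chain, so is $(\xi_t,\mathbf X_t)$.*

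**Remark 1.** For lagged thresholds, (a) is Theorem 1 of YSM. For exogenous thresholds, $\mathbf X_t$ alone need not be Markov, and the conclusion of that theorem can be read conditionally, marginally or jointly. These readings are (2.2), (b) and (c), respectively.

## 3. Estimation of the Model Parameters and Asymptotic Properties

### 3.1 Estimation Procedure

As in YSM, the coefficient functions of node $i$ lie in the span of a fixed spline basis

$$\Phi_i(u)=\big(1,u,\dots,u^{M-1},(u-k^{(i)}_1)_+^{M-1},\dots,(u-k^{(i)}_K)_+^{M-1}\big).$$

Let the row vector $Z_{it}$ list $\Phi_i(U_{it})X_{i,t-j}$ and $\Phi_i(U_{it})w_i^\top\mathbb X_{t-j}$ over the fitted lags $j\le q$. Then $X_{it}=Z_{it}\beta_i+\epsilon_{it}$, where $\beta_i$ collects the spline coefficients. For a fixed diagonal $0$–$1$ matrix $\Psi$, define

$$\hat P_i=\frac1T\sum_{t=1}^TZ_{it}^\top Z_{it},\qquad \hat\beta_i=(\hat P_i+\lambda\Psi)^{-1}\frac1T\sum_{t=1}^TZ_{it}^\top X_{it}.$$

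This is the least squares (LS) estimator for $\lambda=0$ and the ridge estimator for $\lambda>0$.

### 3.2 Asymptotic Properties of the Estimators

**Assumption 3.** For each $i$, $w_{ii}<1$, and no nontrivial linear combination of the entries of $\Phi_i(U_{it})$ vanishes almost surely.

**Assumption 4.** The process $\xi$ is stationary and ergodic. There is a stationary solution, and under it $P_i=\mathbb E(Z_{it}^\top Z_{it})$ is finite.

**Assumption 5.** $\mathrm{Cov}(\epsilon_t)=\sigma^2I$ and $\mathbb E\epsilon_{it}^4<\infty$.

Assumption 3 weakens the identifiability conditions of YSM. Their eigenvalue condition forces $w_{ii}<1$. They also ask that the density of $U_{it}$ be bounded away from zero on $\mathbb R$, which no density can be. We need only linear independence, which holds if the density is positive on an open interval containing the (distinct) knots.

A stationary solution and a finite $P_i$ are presupposed by the statements of YSM, and Theorem 1 supplies the former when $\rho(\tilde{\mathbf G})<1$. The one addition is the ergodicity of $\xi$, which is automatic for lagged thresholds.

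**Theorem 2 (LS and Ridge Estimators).** *Under Assumptions 1–5, with $N$ fixed and $\lambda=o(T^{-1/2})$, each $P_i$ is positive definite. For every initial state and every set $\mathbb S$ of nodes,*

$$\sqrt T\,(\hat\beta_i-\beta_i)_{i\in\mathbb S}\to_d \mathcal N\Big(0,\ \sigma^2\bigoplus_{i\in\mathbb S}P_i^{-1}\Big).\tag{3.1}$$

*Consequently, the estimated coefficient functions at a point $u$, centered and scaled by $\sqrt T$, have limit $\mathcal N\big(0,\sigma^2\bigoplus_{i\in\mathbb S}L_iP_i^{-1}L_i^\top\big)$, where $L_i=I\otimes\Phi_i(u)$.*

For fixed $N$, this contains Theorems 2–5 of YSM, who assert the same conclusions when $N$ grows with $T$.

**Remark 2.** Stationarity of exogenous thresholds is not enough, and for growing $N$ neither is ergodicity. Take $q=1$, $M+K\ge2$, zero coefficients, standard Gaussian errors and a cyclic permutation matrix $W$. Let $\mathbb U_t$ be uniform on a cube whose sides contain the knots in their interior. At each step it is redrawn with probability $\eta$ and is otherwise left unchanged. All conditions of YSM hold, with the density bound read on the support, and $P_i$ is nonsingular and free of $N$.

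If $\mathbb U_1=\dots=\mathbb U_T$, then $\hat P_i$ has rank at most $2$, so the LS estimator is undefined. Its Moore–Penrose version has proportional autoregressive and network blocks, which excludes a nondegenerate normal limit. This event has probability one when $\eta=0$. It has probability at least $1-1/T$ when $N=T$ and $\eta=N^{-2}$, although $\mathbb U_t$ is then geometrically ergodic for every $N$.

Some uniformity in $N$ is therefore required.

**Theorem 3 (Growing Network).** *Let $N=N_T$, and let each model satisfy Assumptions 1–5 with $q,M,K,\sigma^2$ fixed and $\max_i\mathbb E\epsilon_{it}^4$ bounded. Fix a finite set $\mathbb S$. For $i\in\mathbb S$, let $\beta_i$ be bounded and let $P_i$ converge to a positive definite limit, to be used in (3.1). Then the limits in Theorem 2 hold for $\lambda=o(T^{-1/2})$, provided that*

$$\hat P_i-P_i\to_p0,\qquad T^{-1}\max_{t\le T}\|Z_{it}\|_2^2\to_p0,\qquad i\in\mathbb S.\tag{3.2}$$

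*Condition (3.2) holds in each of the following cases.*

*(a) $N_T$ grows sufficiently slowly.*

*(b) $N_T$ is arbitrary, the thresholds are exogenous and the solution is stationary. Further, $\sum_k\sup_N\|\tilde{\mathbf G}^k\|_\infty<\infty$, the vectors $\Phi_i(U_{it})$ are bounded in $L^{12}$, and the strong mixing coefficients of $\mathbb U_t$ are at most $\alpha(k)\to0$, uniformly in $N$.*

## 4. Concluding Remarks

The stability of the FCNAR process reduces to one estimate on a signed kernel. Its constants do not depend on the threshold path, which is why exogenous thresholds need no separate theory. The limit theory for a fixed network then uses only the ergodic theorem, Lévy's zero–one law and characteristic functions. For a growing network, the claim of YSM fails without a further hypothesis, and Theorem 3 supplies one. We do not settle whether (3.2) holds for lagged thresholds when $N$ grows quickly.

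## Supplementary Material

### S1. Proof of Theorem 1

Fix the path $\xi$ and drop it from the notation. None of the constants below depends on it.

**Step 1: a norm.** Put $v^\top=\sum_{k\ge0}\mathbf 1^\top\tilde{\mathbf G}^k$ and $\|x\|=v^\top|x|$. Then $v\ge\mathbf 1$ and $v^\top\tilde{\mathbf G}=v^\top-\mathbf 1^\top\le\gamma v^\top$, where $\gamma=1-1/\max_lv_l<1$. By (2.1),

$$\|\mathbf X_t\|\le\gamma\|\mathbf X_{t-1}\|+\|\mathcal E_t\|.\tag{S.1}$$

Set

$$B=[0,1]^{Nq},\qquad c=q\,\mathbb E\|\mathcal E_1\|+\max_{y\in B}\|y\|,\qquad R=\frac{16c}{1-\gamma}.$$

**Step 2: the density is rarely small on $B$.** Given $\mathbf X_{t-q}=x$, the state $\mathbf X_t=y=(y_q,\dots,y_1)$ determines the $q$ intervening errors. They have the form $e_j=y_j-m_j(x,y_1,\dots,y_{j-1})$ with $m_j$ Borel. This triangular bijection $y\mapsto e$ preserves Lebesgue measure, by Fubini's theorem. Hence $Q_{t-q,t}(x,\cdot)$ has the density

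$$p_t(x,y)=F(e):=f(e_1)\cdots f(e_q)>0.\tag{S.2}$$

Since $|\mathbf G|\le\tilde{\mathbf G}$, there is a fixed ball $B'$ that contains $e$ whenever $\|x\|\le R$ and $y\in B$. Since $F>0$, we can choose $\delta\in(0,1]$ with $\mathrm{Leb}\{e\in B':F(e)<\delta\}\le1/4$. Then, for every $x$,

$$\mathrm{Leb}\{y\in B:p_t(x,y)<\delta\}\le\frac14+\frac{\|x\|}R,\tag{S.3}$$

the bound being trivial when $\|x\|>R$.

**Step 3: the contraction.** Let $H_t$ be the signed kernel with density

$$h_t(x,y)=p_t(x,y)-\delta1_B(y).$$

Its negative part is at most $\delta$ and lives on the set in (S.3). Using $|h_t|=h_t+2h_t^-$ for the first bound and (S.1) for the second, we get

$$\int|h_t(x,y)|\,dy\le1-\frac\delta2+\frac{2\delta\|x\|}R,\qquad\int|h_t(x,y)|\,\|y\|\,dy\le\gamma\|x\|+c.$$

Multiply the first bound by $4c/\delta$ and add the second. With $V(x)=4c/\delta+\|x\|$, this gives

$$\int|h_t(x,y)|\,V(y)\,dy\le\frac{4c}\delta-c+\frac{1+\gamma}2\|x\|\le\theta V(x),\tag{S.4}$$

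where $\theta=\max\{1-\delta/4,\ (1+\gamma)/2\}<1$. Thus $\|\mu H_t\|_V\le\theta\|\mu\|_V$ for every signed measure $\mu$, where $\|\mu\|_V=\int V\,d|\mu|$.

**Step 4: the series.** Let $\nu(dy)=\delta1_B(y)\,dy$. Every probability measure $\mu$ satisfies $\mu Q_{t-q,t}=\nu+\mu H_t$. Write $H_t^{[k]}=H_{t-(k-1)q}\cdots H_{t-q}H_t$, with $H_t^{[0]}$ the identity. By induction,

$$\mu Q_{t-nq,t}=\sum_{k<n}\nu H_t^{[k]}+\mu H_t^{[n]}.$$

By (S.4), the series $\pi_t=\sum_{k\ge0}\nu H_t^{[k]}$ converges, and

$$\|\mu Q_{t-nq,t}-\pi_t\|_V\le\theta^n\Big(\|\mu\|_V+\frac{\|\nu\|_V}{1-\theta}\Big).$$

Take $n=\lfloor(t-s)/q\rfloor$ and $\mu=Q_{s,t-nq}(x,\cdot)$, for which $\|\mu\|_V\le V(x)+c$ by (S.1). Since $V$ is comparable to $1+\|\cdot\|_2$, this is (2.2) with $r=\theta^{1/q}$.

As the limit of $Q_{s,t}(0,\cdot)$ for $s\to-\infty$, the measure $\pi_t$ is a probability measure, is measurable in $\xi$, and satisfies $\pi_tQ_{t,t+1}=\pi_{t+1}$ and $\pi_t^\xi=\pi_0^{\xi^{(t)}}$.

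**The three consequences.** For (b), drawing $\mathbf X_0$ from $\pi_0^\xi$ makes $Y_t$ stationary. For any other initial state, (2.2) bounds the total variation distance of the law of $Y_t$ from this stationary law by $\mathbb E\min\{2,\ C(1+\|\mathbf X_0\|_2)r^t\}$. This gives the rate and, by bounded convergence, uniqueness. Part (a) is the case of constant $\xi$.

For (c), consider the chain started at a given point and the stationary chain. In both, $\mathbb E\|\mathbf X_s\|$ is bounded in $s$, by (S.1) and the series for $\pi_s$, respectively. Reset $\mathbf X_s$ to $0$ at time $s=\lfloor t/2\rfloor$. By (2.2), this changes each law of $(\xi_t,\mathbf X_t)$ by $O(r^{t/2})$. After the reset, the two laws are the images of the two laws of $\xi_s$ under the same Markov kernel, so their distance also decays geometrically. ∎

### S2. Proof of Theorem 2

Steps 1 and 3 adapt classical arguments, for which see Meyn and Tweedie (2009, Chapter 17) and Hall and Heyde (1980, Chapter 3). We give them in full. Note that (S.2) did not use $\rho(\tilde{\mathbf G})<1$.

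**Step 1: the law of large numbers.** Let $A$ be a shift-invariant set of paths of $Y$, and let $\varphi(\xi,x)$ be its probability from $Y_0=(\xi,x)$. For the stationary solution, Lévy's zero–one law gives

$$\varphi(Y_t)=\mathbb P(A\mid Y_0,\dots,Y_t)\to1_A\quad\text{a.s.}$$

The law of $\varphi(Y_t)$ does not depend on $t$, so $\varphi(Y_0)\in\{0,1\}$ a.s. Moreover,

$$\varphi(\xi,x)=\int p_q(x,y)\,\varphi(\xi^{(q)},y)\,dy,\qquad p_q>0.$$

Hence, if $\varphi(\xi,\cdot)$ equals $0$ or $1$ at one point, it has that value everywhere. So for almost every $\xi$ it is a constant $\psi(\xi)\in\{0,1\}$. The Markov property gives $\psi(\xi)=\psi(\xi^{(1)})$ a.s., and since $\xi$ is ergodic, $\psi$ is a.s. constant.

Thus $A$ has the same probability, $0$ or $1$, from every initial state. In particular the stationary solution is ergodic, and Birkhoff's theorem gives $\hat P_i\to P_i$ a.s. This event is invariant, so the convergence holds from every initial state. Taking traces gives $\|Z_{iT}\|_2^2/T\to0$ a.s., and (3.2) follows.

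**Step 2: $P_i$ is positive definite.** Since $w_{ii}<1$, the $2q$ linear forms $X_{i,t-j}$ and $w_i^\top\mathbb X_{t-j}$, $j\le q$, are linearly independent. By (S.2), they have a joint density given $\xi$.

Suppose that $Z_{it}g=0$ a.s. The left side is a combination of these forms whose coefficients are splines evaluated at $U_{it}$. In the exogenous case, conditioning on $\xi$ fixes the coefficients, so they all vanish a.s. In the lagged case, $U_{it}$ is one of the forms and is a.s. nonzero. Conditioning on it leaves an affine function of the other forms, and again all the coefficients vanish a.s. Assumption 3 now gives $g=0$.

**Step 3: the score.** Fix vectors $g_i$, $i\in\mathbb S$, and put

$$\zeta_t=T^{-1/2}(Z_{it}g_i)_{i\in\mathbb S},\qquad e_t=(\epsilon_{it})_{i\in\mathbb S},\qquad\kappa=\sum_{i\in\mathbb S}g_i^\top P_ig_i.$$

By (3.2), $\sum_{t\le T}\|\zeta_t\|_2^2\to_p\kappa$ and $\max_{t\le T}\|\zeta_t\|_2\to_p0$. Replace $\zeta_t$ by $0$ whenever $\sum_{s\le t}\|\zeta_s\|_2^2>\kappa+1$. With probability tending to one this changes nothing. Also, $\zeta_t$ remains a function of $(\xi,\mathbf X_0,\epsilon_1,\dots,\epsilon_{t-1})$, of which $e_t$ is independent.

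By Taylor's formula and Assumption 5, the characteristic function $\chi$ of $e_t$ satisfies

$$\big|e^{\sigma^2\|z\|_2^2/2}\chi(z)-1\big|\le C_1\|z\|_2^3\qquad\text{for }\|z\|_2^2\le\kappa+1.$$

The process

$$D_t=\exp\Big\{\sum_{s\le t}\Big(\mathrm i\,\zeta_s^\top e_s+\frac{\sigma^2}2\|\zeta_s\|_2^2\Big)\Big\},\qquad D_0=1,$$

is bounded by $C_2=e^{\sigma^2(\kappa+1)/2}$. Conditioning each increment on the past gives

$$|\mathbb ED_T-1|\le C_1C_2\,\mathbb E\sum_{t\le T}\|\zeta_t\|_2^3\le C_1C_2(\kappa+1)\,\mathbb E\max_{t\le T}\|\zeta_t\|_2\to0,$$

by bounded convergence. Since $|D_T|$ is bounded and tends to $e^{\sigma^2\kappa/2}$ in probability, $\mathbb E\exp(\mathrm i\sum_t\zeta_t^\top e_t)\to e^{-\sigma^2\kappa/2}$. The $g_i$ were arbitrary, so

$$\Big(T^{-1/2}\sum_{t\le T}Z_{it}^\top\epsilon_{it}\Big)_{i\in\mathbb S}\to_d\mathcal N\Big(0,\ \sigma^2\bigoplus_{i\in\mathbb S}P_i\Big).$$

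**Step 4: the estimators.** Slutsky's lemma, applied to

$$\sqrt T(\hat\beta_i-\beta_i)=(\hat P_i+\lambda\Psi)^{-1}\Big(T^{-1/2}\sum_{t\le T}Z_{it}^\top\epsilon_{it}-\sqrt T\lambda\Psi\beta_i\Big),$$

gives (3.1). The values of the coefficient functions at $u$ are the linear image $L_i\beta_i$. ∎

### S3. Proof of Theorem 3

Steps 3–4 of Section S2 use only (3.2), the bounds on $\beta_i$ and the moments of the fixed-dimensional vector $e_t$. They therefore apply unchanged, with $P_i$ replaced by its limit. For the function values, the bases $\Phi_i$, $i\in\mathbb S$, are held fixed.

For (a), Step 1 of Section S2 gives increasing integers $T_N$ such that, in the $N$th model and for $T\ge T_N$, the quantities in (3.2) exceed $1/N$ with probability at most $1/N$. Any $N_T\to\infty$ with $T_{N_T}\le T$ will do.

For (b), we use a standard truncation argument (compare Andrews, 1988). By the uniqueness in Theorem 1(b), the stationary solution is

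$$\mathbf X_t=\sum_{k\ge0}\mathbf G(\mathbb U_t)\cdots\mathbf G(\mathbb U_{t-k+1})\,\mathcal E_{t-k}.$$

Each coordinate of the $k$th term has $L^4$ norm at most $\|\tilde{\mathbf G}^k\|_\infty\max_i(\mathbb E\epsilon_{it}^4)^{1/4}$. Each $w_i^\top\mathbb X_t$ is a convex combination of coordinates, so by Hölder's inequality $Z_{it}$ is bounded in $L^3$. A union bound then gives the second part of (3.2).

By the same estimate, cutting the series at $k=m$ changes $Z_{it}$ by an amount that tends to zero in $L^3$ as $m\to\infty$, uniformly in $N$. Cut the series and then clip the values at a large level $\ell$. Each entry of $Z_{it}^\top Z_{it}$ is thereby approximated in $L^1$, uniformly in $N$, by a stationary sequence $g_t$ with $|g_t|\le\ell$ that depends only on $(\mathbb U_s,\epsilon_s)_{t-m-1\le s\le t}$.

For $k>m+1$, the variables $g_0$ and $g_k$ are independent given the thresholds. Two variables bounded by $\ell$, whose $\sigma$-fields have strong mixing coefficient $\alpha$, have covariance at most $4\ell^2\alpha$ in absolute value (Ibragimov, 1962). Applied to the conditional means of $g_0$ and $g_k$, this gives

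$$|\mathrm{Cov}(g_0,g_k)|\le4\ell^2\alpha(k-m-1).$$

Hence the variance of $T^{-1}\sum_{t\le T}g_t$ tends to zero uniformly in $N$, and the first part of (3.2) follows. ∎

## References

An, H. Z. and Huang, F. C. (1996). The geometrical ergodicity of nonlinear autoregressive models. *Statistica Sinica* 6, 943–956.

Andrews, D. W. K. (1988). Laws of large numbers for dependent non-identically distributed random variables. *Econometric Theory* 4, 458–467.

Attali, J.-G. (2026). A route to Harris ergodicity for non-Feller Markov kernels. arXiv:2606.23222.

Bhattacharya, R. and Lee, C. (1995). On geometric ergodicity of nonlinear autoregressive models. *Statistics and Probability Letters* 22, 311–315.

Cañizo, J. A. and Mischler, S. (2021). Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650.

Chen, R. and Tsay, R. S. (1993). Functional-coefficient autoregressive models. *Journal of the American Statistical Association* 88, 298–308.

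De Pasquale, G., Smith, K. D., Bullo, F. and Valcher, M. E. (2022). Dual seminorms, ergodic coefficients and semicontraction theory. arXiv:2201.03103.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109–117. Birkhäuser.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Huang, J. Z. and Shen, H. (2004). Functional coefficient regression models for non-linear time series: a polynomial spline approach. *Scandinavian Journal of Statistics* 31, 515–534.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications* 7, 349–382.

Lovas, A. and Truquet, L. (2025). Mixing properties of some Markov chains models in random environments. arXiv:2509.16118.

Meyn, S. P. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press.

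Nummelin, E. (1984). *General Irreducible Markov Chains and Non-negative Operators*. Cambridge University Press.

Yin, H., Safikhani, A. and Michailidis, G. (2024). A functional coefficients network autoregressive model. arXiv:2402.07373; published in *Statistica Sinica* 36 (2026), 305–329. All statements cited here are from the arXiv version.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. *Annals of Statistics* 45, 1096–1123.
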